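# The correlation length in the functional CLT for general sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the exact order of the limiting variance in the central limit theorem (CLT) for linear spectral statistics (LSSs) of $\mathbf B_n=n^{-1}\mathbf T_p^{1/2}\mathbf X_n\mathbf X_n^*\mathbf T_p^{1/2}$. The entries are i.i.d. and standardized, with $1<\mathbb E|x_{ij}|^4<\infty$; the model is either real, or complex with $\mathbb Ex_{ij}^2=0$. The ratio $p/n$ has any finite positive limit, and the bounded population spectrum has any limit other than $\delta_0$. Let $\underline s$ be the limiting companion Stieltjes transform and put $\ell=\Im\underline s/|\underline s'|$. We show that the limiting variance is comparable to the $H^{1/2}$ energy of the test function over the pairs $|x-x'|<\ell(x)/6$, with constants depending only on the fourth moment. This identifies the function space to which the centered limiting process extends. When the fourth moment is Gaussian, one population gives a smaller limiting variance than another for all monotone $C^1$ test functions if and only if its $\ell$ is pointwise smaller. In that case we also find all pairs of populations with the same limiting covariance.

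## 1. Introduction

### 1.1. Main results

The covariance in the CLT for LSSs is usually written as a double contour integral. Cui, Liu, Hu and Bai (2026) carry this formula from analytic to $C^3$ test functions by Bernstein approximation, with no regularity condition on the population spectrum. We ask how far such an approximation can go. *Which test functions can be approximated with bounded limiting variance, and what feature of the population decides this?* The answer turns out to depend on a single length scale.

Let
$$\mathbf B_n=\frac1n\mathbf T_p^{1/2}\mathbf X_n\mathbf X_n^*\mathbf T_p^{1/2},\qquad \mathbf X_n=(x_{ij})_{p\times n}.$$
The LSS with test function $f$ is $\operatorname{tr}f(\mathbf B_n)$.

**Assumption 1.** The $x_{ij}$ are i.i.d. with $\mathbb Ex_{ij}=0$, $\mathbb E|x_{ij}|^2=1$ and $\mu_4=\mathbb E|x_{ij}|^4<\infty$. Either $\mathbf X_n$ and $\mathbf T_p$ are real, and we set $\alpha_x=1$, or $\mathbb Ex_{ij}^2=0$, and we set $\alpha_x=0$. Put $\beta_x=\mu_4-\alpha_x-2$.

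**Assumption 2.** $y_n=p/n\to y\in(0,\infty)$. The matrices $\mathbf T_p$ are nonrandom, nonnegative definite and bounded in norm. Their spectral distributions $H_p$ converge weakly to $H\ne\delta_0$.

We call $(y,H)$ a *population*. Its companion Stieltjes transform is the solution $\underline s:\mathbb C^+\to\mathbb C^+$ of
$$z=-\frac1{\underline s}+y\int\frac{t\,dH(t)}{1+t\underline s},\tag{1.1}$$
extended by $\underline s(\bar z)=\overline{\underline s(z)}$. Write $\underline s_j=\underline s(z_j)$.

**Assumption 3** (needed only if $\beta_x\neq0$)**.** For large $|z_1|$ and $|z_2|$,
$$p^{-1}\sum_{i=1}^p[\mathbf T_p(\underline s_1\mathbf T_p+\mathbf I)^{-1}]_{ii}[\mathbf T_p(\underline s_2\mathbf T_p+\mathbf I)^{-1}]_{ii}\to h_1(z_1,z_2).$$

For a real polynomial $f$, the centered LSS has a normal limit (Bai and Silverstein, 2004; Pan and Zhou, 2008; Najim and Yao, 2016). Its variance is
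$$\sigma^2(f)=\frac{1+\alpha_x}2V(f)+\beta_xW(f),\tag{1.2}$$
where, on large contours,
$$V(f)=\frac1{2\pi^2}\oint\!\!\oint f'(z_1)f'(z_2)\operatorname{Log}(1-a(z_1,z_2))\,dz_1dz_2,$$
$$W(f)=-\frac y{4\pi^2}\oint\!\!\oint f'(z_1)f'(z_2)\,\underline s_1\underline s_2\,h_1(z_1,z_2)\,dz_1dz_2,$$
$$a(z_1,z_2)=y\,\underline s_1\underline s_2\int\frac{t^2\,dH(t)}{(1+t\underline s_1)(1+t\underline s_2)}.$$
For $f\in C^1(\mathbb R)$ we define $\sigma^2$, $V$ and $W$ as limits along the Bernstein polynomials of $f$ on an interval containing the limiting spectrum. Section 3.1 shows that these limits exist.

The function $\underline s$ has continuous boundary values on $\mathbb R\setminus\{0\}$ (Silverstein and Choi, 1995). Let $\mathcal S=\{x>0:\Im\underline s(x)>0\}$ be the bounded open set on which the limiting spectral density is positive. It may have infinitely many components. Define the *correlation length*
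$$\ell(x)=\frac{\Im\underline s(x)}{|\underline s'(x)|}\quad(x\in\mathcal S),\qquad \ell(x)=0\quad(x\in\mathbb R\setminus\mathcal S),$$
and the energy
$$\mathcal E(f)=\int_{\mathcal S}\int_{|x'-x|<\ell(x)/6}\left(\frac{f(x)-f(x')}{x-x'}\right)^2dx'\,dx.\tag{1.3}$$
We will see that $\ell$ is $2\sqrt2$-Lipschitz, so the inner integral stays in the component of $x$.

**Theorem 1.1.** *There is an absolute constant $K$ such that, under Assumptions 1–3, every real $f\in C^1(\mathbb R)$ satisfies*
$$K^{-1}\min(1,\mu_4-1)\,\mathcal E(f)\le\sigma^2(f)\le K\mu_4\,\mathcal E(f).\tag{1.4}$$

*Remark 1.1.* The lower bound must degenerate at $\mu_4=1$, because $\operatorname{tr}\mathbf B_n$ is constant when $|x_{ij}|=1$ and $\mathbf T_p$ is diagonal. For $\mu_4>1$, the variance vanishes exactly when $f'=0$ on $\mathcal S$.

*Remark 1.2.* The proof also applies to $(y_n,H_p)$, with $h_1$ replaced by the finite sum in Assumption 3. Thus (1.4) holds, with the same $K$, for the normalizer $\sigma_n^2(f)$ in the convergence rate theorem of Cui et al. (2026).

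Let $\mathcal H$ be the space of measurable $f:\mathcal S\to\mathbb R$ with $\mathcal E(f)<\infty$.

**Theorem 1.2.** *Suppose that Assumptions 1–3 hold and $\mu_4>1$.*

*(i) A measurable function belongs to $\mathcal H$ if and only if it is the limit, almost everywhere on $\mathcal S$, of $C^1$ functions $f_j$ with $\sup_j\sigma(f_j)<\infty$.*

*(ii) Polynomials are dense in $\mathcal H$ for the seminorm $\mathcal E^{1/2}$, and $\sigma$ extends continuously to $\mathcal H$, preserving (1.4). Modulo functions constant on each component of $\mathcal S$, $(\mathcal H,\sigma)$ is a Hilbert space.*

*(iii) For $\Delta\in L^1(\mathcal S)$, with constants depending only on $\mu_4$,*
$$\sup_{f\in C^1,\ \sigma(f)\le1}\left(\int_{\mathcal S}f'\Delta\,dx\right)^2\asymp\int_{\mathcal S}\frac{\Delta^2}{\ell}\,dx+\mathcal E(\Delta).$$

*Remark 1.3.* Two properties of $\mathcal E$ pass at once to $\sigma$, uniformly in the population. First, $\sigma(\varphi\circ f)\le K_{\mu_4}\operatorname{Lip}(\varphi)\sigma(f)$. Second, $\sigma^2(f)\asymp\sum_I\sigma^2(f\mathbf 1_I)$, summed over the components $I$ of $\mathcal S$, however narrow the gaps between them. Part (iii) gives the order of the best squared signal-to-noise ratio of an LSS against a shift $\Delta$ of the eigenvalue counting function.

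*Remark 1.4.* The space $\mathcal H$ depends strongly on the population. Suppose that near some $t_0>0$ the law $H$ has a density comparable to $|t-t_0|^\theta$ with $\theta>1$, and that $y\int t^2(t-t_0)^{-2}dH(t)<1$. Then, near a corresponding point $x_0$, and for $\gamma>0$,
$$\ell(x)\asymp|x-x_0|^\theta,\qquad |x-x_0|^{-\gamma}\in\mathcal H\iff2\gamma<\theta-1.\tag{1.5}$$
So even a pole inside the spectrum can have finite limiting variance.

*Remark 1.5.* Theorem 1.2 concerns the limiting process. We do not claim a CLT for $\operatorname{tr}f(\mathbf B_n)$ itself for every $f\in\mathcal H$; such an $f$ is only defined almost everywhere on $\mathcal S$.

We next compare $(y,H)$ with a second population $(\tilde y,\tilde H)$, whose quantities carry tildes. By (1.2), $V$ is a fixed multiple of the limiting variance when $\beta_x=0$.

**Theorem 1.3.** *Let the test functions range over $C^1(\mathbb R)$, and let $M\ge1$.*

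*(i) If $\ell\le M\tilde\ell$, then $V\le KM\tilde V$. Conversely, if $V\le M\tilde V$, then $\ell\le e^{KM}\tilde\ell$. Here $K$ is absolute.*

*(ii) $V(f)\le\tilde V(f)$ for every monotone $f$ if and only if $\ell\le\tilde\ell$ on $\mathbb R$.*

*(iii) $V=\tilde V$ if and only if $\ell=\tilde\ell$. This happens exactly when $\tilde y t^2\tilde H(dt)$ is the image of $yt^2H(dt)$ under a translation $t\mapsto t+c$ with*
$$c=0\qquad\text{or}\qquad y\int_{(0,\infty)}\frac t{t+c}\,dH(t)=1.\tag{1.6}$$

*Remark 1.6.* The integral in (1.6) is strictly decreasing in $c$, so at most one $c\ne0$ is possible. If $yH((0,\infty))>1$, there is a solution $c>0$, and one can take $\tilde y=y\int t^2(t+c)^{-2}dH(t)<1$. Every such model therefore shares its form $V$ with a model having $p<n$. For $H=\delta_1$ this is the exchange of $p$ and $n$.

A population is *white* if $H$ is a point mass. Every interval $[\lambda_-,\lambda_+]\subset[0,\infty)$ of positive length is the Marchenko–Pastur interval of a white population.

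**Corollary 1.4.** *If $\mathcal S\subset[\lambda_-,\lambda_+]\subset[0,\infty)$, then on this interval*
$$\ell(x)\le\frac{2(x-\lambda_-)(\lambda_+-x)}{\lambda_+-\lambda_-},$$
*with equality for the white population with these edges. Among all populations with $\mathcal S\subset[\lambda_-,\lambda_+]$, that white population maximizes $V(f)$ for every monotone $f\in C^1$.*

### 1.2. Literature review

For $\mathbf T_p=\mathbf I$, the CLT was extended to $C^4$ functions by Bai, Wang and Zhou (2010) and to $H^{3/2+\epsilon}$ by Shcherbina (2011). For general $\mathbf T_p$, Najim and Yao (2016) and Cui et al. (2026) treat $C^3$. Johansson (1998) conjectured, for invariant ensembles, that finiteness of the limiting variance is the only condition needed. Kopel (2015) proved this for the GUE, and Landon and Sosoe (2022) reached $H^{1/2+\epsilon}$ in the bulk for smooth Wigner matrices. In those models the finiteness condition can be read off an explicit kernel. Theorem 1.2 supplies the condition for an arbitrary population.

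The closest earlier results are local. Li, Schnelli and Xu (2021) compute the mesoscopic variance in the bulk and at regular edges. Riabov (2023) treats cusps, small gaps and small minima of Wigner-type matrices. His formulas (2.12), (2.15) and (2.18) compare the variance with $H^{1/2}$ norms for these three explicit profiles. Theorem 1.1 is global, assumes no profile, and covers singularities such as (1.5). We know of no earlier two-sided estimate that is uniform in the population.

Several ingredients are borrowed. The real form of $V$ is due to Bai and Silverstein (2004), and the conformal map of Section 2 to Biane (1997). Reading the covariance as a Green energy is familiar from Gaussian free field limits (Borodin, 2014; Dumitriu and Paquette, 2018). The maximum principle of Section 5 is that of Ahlfors (1938). Energies with a position-dependent cutoff appear in Dyda (2006). The optimization problem in Theorem 1.2(iii) was studied by Dobriban (2017) through an integral equation.

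### 1.3. Organization

Section 2 develops the geometry. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 5 also proves Corollary 1.4. Standard tools are gathered in Section 6. The appendices prove (3.3) and (1.5).

### 1.4. Notation and conventions

Test functions are real. The letter $K$ denotes an absolute constant that may change between occurrences; subscripts show any dependence. Unless stated otherwise, $A\asymp B$ means $K^{-1}B\le A\le KB$. In (1.5) the constants depend on the population. We write $z=x+i\eta$ and $w=u+iv$. The hyperbolic metric on $\mathbb C^+$ is $|dw|/v$, with distance $d$. The Dirichlet integral is $\mathcal D(h)=\int|\nabla h|^2$, and a subscript restricts its domain. The Fourier transform is unitary.

### 1.5. Contribution and proof strategy

The form $V$ is the Green energy of a charge on a curve $\Gamma\subset\mathbb C^+$, and $dx/\ell(x)$ is hyperbolic arclength on that curve. In Euclidean terms $\Gamma$ can be very irregular near the real axis. Our main observation is that, for every population, $\Gamma$ bounds a hyperbolically convex set and has geodesic curvature between $0$ and $4$.

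- *Two-sided estimate.* Each component of $\Gamma$ has a collar on either side that is a flat strip up to an absolute distortion. The variance can then be estimated by a Fourier transform in the arclength.
- *Comparison of populations.* The function $\ell$ extends to $\mathbb C^+$ and solves Liouville's equation, so an inequality on $\mathbb R$ propagates inside. Convexity turns it into an inequality between covariance kernels.

## 2. Hyperbolic geometry of the Stieltjes transform

Put $\omega=-1/\underline s$, $\nu(dt)=yt^2H(dt)$ and $c_1=y\int t\,dH(t)$. Then (1.1) reads $R(\omega(z))=z$, where
$$R(w)=w+c_1+\int\frac{\nu(dt)}{w-t}.$$
We have
$$\Im R(w)=v\,(1-q(w)),\qquad q(w)=\int\frac{\nu(dt)}{|w-t|^2}.\tag{2.1}$$
Split $\mathbb C^+$ into $D=\{q<1\}$, $\Gamma=\{q=1\}$ and $\Omega=\{q>1\}$. Since $\partial_vq<0$, the set $\Gamma$ is a smooth curve, possibly disconnected.

By Lemma 6.1, $\omega$ maps $\mathbb C^+$ conformally onto $D$ and extends to a homeomorphism of the closures. The open set $\{x:\Im\omega(x)>0\}$ has no negative points, so it equals $\mathcal S$. Hence $\omega(\mathcal S)=\Gamma$.

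For nonreal $z_1,z_2$ and $\omega_j=\omega(z_j)$,
$$a(z_1,z_2)=\int\frac{\nu(dt)}{(\omega_1-t)(\omega_2-t)}=1-\frac{z_1-z_2}{\omega_1-\omega_2}.\tag{2.2}$$
The Cauchy–Schwarz inequality gives $|a|^2\le q(\omega_1)q(\omega_2)<1$. Therefore, also for boundary values,
$$|z_1-z_2|\le2|\omega_1-\omega_2|.\tag{2.3}$$

Extend $\ell$ to $\mathbb C^+$ by $\ell=\Im\underline s/|\underline s'|=\Im\omega/|\omega'|$. Then $|dz|/\ell$ is the pullback of the hyperbolic metric by $\omega$. The next two lemmas use only that $c_1$ is real and that $\nu$ is a nonzero finite measure with compact support.

**Lemma 2.1.** *The map $\omega$ is analytic across $\mathcal S$ with $\omega'\neq0$, and $\ell$ is continuous on $\mathbb C^+\cup\mathbb R$. On $\mathbb C^+\cup\mathcal S$,*
$$0\le\partial_\eta\ell\le4,\qquad|\partial_x\ell|\le2\sqrt2,\qquad(\partial_x^2+\partial_\eta^2)\log\ell=-\ell^{-2}.\tag{2.4}$$
*Moreover, $\ell(z)\ge\eta$, and $\ell(z)/\eta\to1$ as $|z|\to\infty$ in $\mathbb C^+$.*

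*Proof.* Fix $z\in\mathbb C^+\cup\mathcal S$ and let $w=\omega(z)$. By (2.1), the measure
$$\frac{\nu(dt)+\pi^{-1}\eta\,dt}{|w-t|^2}$$
has mass $q(w)+\eta/v=1$. Denote its average by $\langle\cdot\rangle$, and set $\zeta=iv/(w-t)$. Then
$$|\zeta|^2=\Re\zeta\in(0,1],\qquad\frac{\bar w-t}{w-t}=1-2\zeta.$$
Since $\int_{\mathbb R}(w-t)^{-j}dt=0$ for $j=2,3$, differentiating $R$ gives
$$R'(w)=2\langle\zeta\rangle,\qquad ivR''(w)=2\langle\zeta(1-2\zeta)\rangle.\tag{2.5}$$
In particular $0<\Re R'\le|R'|\le2$, which gives analyticity across $\mathcal S$. It also gives $\ell=v|R'|\le2\Im\omega$, and hence continuity at the remaining real points.

Let $e=\omega'/|\omega'|$ and $\chi=\langle\zeta^2\rangle/\langle\zeta\rangle$. Then
$$|\chi|\le\frac{\langle|\zeta|^2\rangle}{|\langle\zeta\rangle|}=\frac{\Re\langle\zeta\rangle}{|\langle\zeta\rangle|}=\Re e.$$
By (2.5),
$$2\partial_z\log\ell=\frac{\omega'}{iv}\left(1+\frac{ivR''}{R'}\right)=\frac{2\omega'}{iv}(1-\chi).$$
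Multiplying by $i\ell$, we obtain
$$\partial_\eta\ell+i\,\partial_x\ell=2e(1-\chi).\tag{2.6}$$
The real part lies in $[0,4\Re e]$. The imaginary part has modulus at most $2|\Im e|+2\Re e\le2\sqrt2$.

The last equation in (2.4) holds because $\Im\omega$ and $\log|\omega'|$ are harmonic. The bound $\ell\ge\eta$ is the Schwarz–Pick inequality. Finally, $\ell/\eta=|R'|/(1-q)\to1$ at infinity. ∎

It follows that $\ell$ is $2\sqrt2$-Lipschitz on $\mathbb R$. It vanishes at both ends of each component $I$ of $\mathcal S$, so $\tau=\int dx/\ell(x)$ maps $I$ onto $\mathbb R$. Let $x_I(\tau)$ be the inverse map. Then $\omega(x_I(\tau))$ parametrizes a component of $\Gamma$ by hyperbolic arclength.

**Lemma 2.2.** *The set $D\cup\Gamma$ is hyperbolically convex. Let $\Sigma=\mathbb R\times(0,1]$. There are maps $\Phi_I:\Sigma\to\Omega\cup\Gamma$ with $\Phi_I(\tau,1)=\omega(x_I(\tau))$ that together form a diffeomorphism from the disjoint union of these strips onto $\Omega\cup\Gamma$. For smooth $h$,*
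$$\frac25\sum_I\mathcal D_\Sigma(h\circ\Phi_I)\le\mathcal D_\Omega(h)\le\frac52\sum_I\mathcal D_\Sigma(h\circ\Phi_I).\tag{2.7}$$

*Proof.* On a semicircle centered on $\mathbb R$, the quantity $|w-t|^2$ is a positive affine function of $u$. Hence $q$ is convex in $u$ there. On a vertical line $q$ is monotone. So $\{q\le1\}$ meets every geodesic in a connected set, which is convexity.

Each point of $\Omega$ therefore has a unique nearest point in $D\cup\Gamma$, depending continuously on it, and lies on the outer normal ray from that point. Conversely, $D\cup\Gamma$ lies on one side of each tangent geodesic, so every point of an outer normal ray projects to its foot. Thus the foot $\omega(x_I(\tau))$ and the distance $r\ge0$ are global coordinates on $\Omega\cup\Gamma$.

In the coordinate $z$, the curve $\Gamma$ is horizontal, $\Omega$ lies below it, and the metric is $|dz|/\ell$. The geodesic curvature of $\Gamma$ is therefore
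$$\kappa=-\ell\,\partial_\eta\log(1/\ell)=\partial_\eta\ell\in[0,4].$$
By the Jacobi equation in curvature $-1$, the metric in the normal coordinates is
$$dr^2+J^2d\tau^2,\qquad J=\cosh r+\kappa\sinh r\in\left[\tfrac12e^r,\tfrac52e^r\right].$$
The Dirichlet integral is conformally invariant, so
$$\mathcal D_\Omega(h)=\sum_I\iint(Jh_r^2+J^{-1}h_\tau^2)\,dr\,d\tau.$$
Replacing $J$ by $e^r$ changes this by a factor between $2/5$ and $5/2$. The substitution $\rho=e^{-r}$ then gives $\iint(h_\rho^2+h_\tau^2)\,d\rho\,d\tau$. Let $\Phi_I(\tau,\rho)$ be the point with these coordinates. ∎

## 3. Proof of Theorem 1.1

### 3.1. Reduction to a Green energy

Let $f$ be a polynomial. Expanding the logarithm and using (2.2), we get
$$V(f)=\sum_{j\ge1}\frac2j\int\phi_j^2\,d\nu^{\otimes j},\qquad\phi_j(t_1,\dots,t_j)=\frac1{2\pi i}\oint\frac{f'(z)\,dz}{\prod_{l\le j}(\omega(z)-t_l)}.\tag{3.1}$$
Each $\phi_j$ is real. Put $\psi(t)=t\phi_1(t)$. Assumption 3 and dominated convergence give
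$$W(f)=\lim\frac yp\sum_i[\psi(\mathbf T_p)]_{ii}^2\le\lim\frac yp\operatorname{tr}\psi(\mathbf T_p)^2=\int\phi_1^2\,d\nu.$$
Hence $0\le2W\le V$. Since $1+\alpha_x+\beta_x=\mu_4-1$,
$$\tfrac12\min(1+\alpha_x,\mu_4-1)\,V\le\sigma^2\le\tfrac12\max(1+\alpha_x,\mu_4-1)\,V.\tag{3.2}$$

Formula (1.17) of Bai and Silverstein (2004), whose short proof is recalled in Appendix A, states that
$$V(f)=\iint f'(x)f'(x')k(x,x')\,dx\,dx',\qquad k(x,x')=\frac1{\pi^2}\log\left|\frac{\omega(x)-\overline{\omega(x')}}{\omega(x)-\omega(x')}\right|.\tag{3.3}$$
The kernel vanishes off $\mathcal S^2$. On $\mathcal S^2$,
$$k(x,x')=\pi^{-2}\log\coth\left(\tfrac12d(\omega(x),\omega(x'))\right).\tag{3.4}$$
By (2.3), $k$ is integrable. The seminorms $V^{1/2}$, $W^{1/2}$ and $\sigma$ are thus bounded by a multiple of $\sup_{\mathcal S}|f'|$. The Bernstein polynomials of a $C^1$ function converge in $C^1$. So the limits defining these forms exist, and (3.2) and (3.3) hold for all $f\in C^1$.

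By (3.2), it remains to prove $V\asymp\mathcal E$. Applying Lemma 6.2 to the image of $f'\mathbf 1_{\mathcal S}\,dx$ under $\omega$ gives
$$V(f)=\frac2\pi\sup_h\frac{\left(\int_{\mathcal S}f'(x)h(\omega(x))\,dx\right)^2}{\mathcal D_{\mathbb C^+}(h)}.\tag{3.5}$$

Let $F_I=f\circ x_I$, so that $\sum_I\int F_I'^2\,d\tau=\int f'^2\ell\,dx<\infty$. For a family $g=(g_I)$, define
$$N(f)=\sum_I\int\frac{\tanh\xi}{\xi}\,|\widehat{F_I'}(\xi)|^2d\xi,\qquad Q(g)=\sum_I\int\xi\coth\xi\,|\widehat{g_I}(\xi)|^2d\xi.$$
The two weights are reciprocal, and $C_c^\infty(\mathbb R)$ is dense in $H^{1/2}(\mathbb R)$. Hence
$$N(f)=\sup_g\frac{\left(\sum_I\int F_I'g_I\,d\tau\right)^2}{Q(g)},\tag{3.6}$$
where $g_I\in C_c^\infty(\mathbb R)$ and only finitely many $g_I$ are nonzero.

### 3.2. Upper bound

Let $h\in C_c^\infty(\mathbb C^+)$ and $g_I=h\circ\omega\circ x_I$. The functions $h\circ\Phi_I$ have compact support in $\Sigma$, and only finitely many are nonzero. By (2.7) and Lemma 6.3,
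$$\mathcal D_{\mathbb C^+}(h)\ge\mathcal D_\Omega(h)\ge\tfrac25Q(g).$$
The numerators in (3.5) and (3.6) agree. Therefore
$$V(f)\le\frac5\pi N(f)\le\frac5\pi\int f'^2\ell\,dx.\tag{3.7}$$

### 3.3. Lower bound

Take $g$ as in (3.6) and $\epsilon>0$. Lemma 6.3 provides smooth compactly supported functions $h_I$ on $\Sigma$, finitely many nonzero, such that
$$h_I(\cdot,1)=g_I,\qquad\sum_I\mathcal D_\Sigma(h_I)\le Q(g)+\epsilon.$$
Define $h$ on $\Omega\cup\Gamma$ by $h\circ\Phi_I=h_I$.

For the other side of $\Gamma$, consider
$$\Psi_I(\tau,\rho)=x_I(\tau)+\tfrac i3(1-\rho)\,\ell(x_I(\tau)).$$
This is a diffeomorphism of $\Sigma$ onto $\{x\in I,\ 0\le\eta<\ell(x)/3\}$, and these regions are disjoint. Its differential is
$$\ell\begin{pmatrix}1&0\\(1-\rho)\ell'/3&-1/3\end{pmatrix}.$$
Since $\ell'^2\le8$, the squared Frobenius norm is at most $2\ell^2$. The determinant has modulus $\ell^2/3$. So the ratio of the singular values is at most $6$, and $\Psi_I$ changes Dirichlet integrals by a factor of at most $6$.

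Define $h$ on $D\cup\Gamma$ by $h\circ\omega\circ\Psi_I=h_I$, and set $h=0$ on the rest of $D$. The two definitions agree on $\Gamma$. The resulting function is Lipschitz with compact support in $\mathbb C^+$. As $\omega$ is conformal,
$$\mathcal D_{\mathbb C^+}(h)\le\left(\tfrac52+6\right)(Q(g)+\epsilon).$$
Insert $h$ into (3.5), let $\epsilon\to0$, and use (3.6). Together with (3.7), this gives
$$\frac4{17\pi}N(f)\le V(f)\le\frac5\pi N(f).\tag{3.8}$$

### 3.4. Return to the spectral variable

For $0<\epsilon\le1/6$, let $\mathcal E_\epsilon$ be (1.3) with the window $|x'-x|<\epsilon\ell(x)$. Put
$$\mathcal J_\delta(F)=\iint_{|\tau-\tau'|<\delta}\left(\frac{F(\tau)-F(\tau')}{\tau-\tau'}\right)^2d\tau\,d\tau'.$$
On the window around $x$, the Lipschitz bound keeps $\ell$ between $\ell(x)/2$ and $3\ell(x)/2$. The window therefore contains $\{|\tau'-\tau|<2\epsilon/3\}$ and is contained in $\{|\tau'-\tau|<2\epsilon\}$. On it, for some intermediate point $x''$,
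$$\frac{dx\,dx'}{(x-x')^2}=\frac{\ell(x)\ell(x')}{\ell(x'')^2}\,\frac{d\tau\,d\tau'}{(\tau-\tau')^2}\asymp\frac{d\tau\,d\tau'}{(\tau-\tau')^2}.$$
Hence every measurable $f$ satisfies
$$K^{-1}\sum_I\mathcal J_{2\epsilon/3}(F_I)\le\mathcal E_\epsilon(f)\le K\sum_I\mathcal J_{2\epsilon}(F_I).$$
By the first part of Lemma 6.4,
$$\mathcal E(f)\asymp\sum_I\mathcal J_1(F_I),\qquad\mathcal E(f)\le K\epsilon^{-1}\mathcal E_\epsilon(f).\tag{3.9}$$
For $f\in C^1$, the second part of that lemma gives $\sum_I\mathcal J_1(F_I)\asymp N(f)$. Now (3.8) yields $V\asymp\mathcal E$, and (3.2) completes the proof. ∎

## 4. Proof of Theorem 1.2

**Approximation.** Let $f\in\mathcal H$. We approximate it in four steps. Each step converges both for $\mathcal E^{1/2}$ and in Lebesgue measure on $\mathcal S$.

1. Truncate the values of $f$ at $\pm M$. The error is a 1-Lipschitz function of $f$ and tends to zero pointwise. Its energy tends to zero by dominated convergence.
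2. Set $f=0$ on all but finitely many components. This is allowed because $\mathcal E$ is a convergent sum over components.
3. Multiply each remaining $F_I$ by $\psi_M(\tau)=\psi_1(\tau/M)$, where $\psi_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $0$. We have
$$\mathcal J_1((1-\psi_M)F_I)\le2\iint_{|\tau-\tau'|<1}(1-\psi_M(\tau))^2\left(\frac{F_I(\tau)-F_I(\tau')}{\tau-\tau'}\right)^2d\tau\,d\tau'+2\|F_I\|_\infty^2\mathcal J_1(\psi_M).$$
The first term tends to zero by dominated convergence, and $\mathcal J_1(\psi_M)=O(1/M)$.
4. The $F_I$ now lie in $H^{1/2}(\mathbb R)$ by Lemma 6.4. Mollifying them gives a function in $C_c^\infty(\mathcal S)$. Its Bernstein polynomials converge in $C^1$, and hence in energy.

Passing to a subsequence, we obtain polynomials $P_j$ with $\mathcal E(P_j-f)\to0$ and $P_j\to f$ almost everywhere on $\mathcal S$.

**Proof of (i).** If $f\in\mathcal H$, these $P_j$ have bounded variances by Theorem 1.1. Conversely, if $f_j\to f$ almost everywhere, Fatou's lemma gives
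$$\mathcal E(f)\le\liminf_j\mathcal E(f_j)\le K_{\mu_4}\sup_j\sigma^2(f_j).$$

**Proof of (ii).** Density and (1.4) give the extension of $\sigma$. For completeness, note that on any interval $A$ of length one,
$$\iint_{A^2}(F(\tau)-F(\tau'))^2d\tau\,d\tau'\le\mathcal J_1(F).$$
Apply this to overlapping intervals. After one constant is subtracted on each component, an $\mathcal E$-Cauchy sequence converges in $L^2_{\rm loc}(\mathcal S)$. Fatou's lemma along an almost everywhere convergent subsequence shows that the limit is in $\mathcal H$ and that the convergence holds in energy.

**Proof of (iii).** By (3.2) and (3.8), we may replace $\sigma^2$ by $N$. With $\Delta_I=\Delta\circ x_I$, we have $\int_{\mathcal S}f'\Delta\,dx=\sum_I\int F_I'\Delta_I\,d\tau$. Every finite family of $C_c^\infty$ functions occurs as $(F_I')$, and such families are dense in $\bigoplus_IH^{-1/2}(\mathbb R)$. By duality, the supremum equals $Q((\Delta_I))$, read as $+\infty$ unless all $\Delta_I\in H^{1/2}$. Lemma 6.4 and (3.9) give
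$$Q((\Delta_I))\asymp\sum_I\left(\|\Delta_I\|_2^2+\mathcal J_1(\Delta_I)\right)\asymp\int_{\mathcal S}\frac{\Delta^2}\ell\,dx+\mathcal E(\Delta).\qquad∎$$

## 5. Proof of Theorem 1.3

### 5.1. Comparison up to constants

If $\ell\le M\tilde\ell$, then (3.9) gives $\mathcal E\le KM\mathcal E_{1/(6M)}\le KM\tilde{\mathcal E}$. Hence $V\le KM\tilde V$.

Conversely, suppose that $V\le M\tilde V$. Fix $x_0\in\mathcal S$, put $L=\ell(x_0)/6$, and take any $\delta>\tilde\ell(x_0)$. Choose $f$ with
$$f'(x)=\left(\frac1{\delta+|x-x_0|}-\frac1{\delta+L}\right)_+.$$
Then $A:=\int f'\,dx\ge2\log(1+L/\delta)-2$.

The image of $[x_0-L,x_0+L]$ under $\omega$ has hyperbolic length at most $2/3$. By (3.4), $V(f)\ge A^2/K$. On the other hand, $\tilde\ell(x)\le3(\delta+|x-x_0|)$, so (3.7) gives $\tilde V(f)\le KA$. Thus $A\le KM$, and so $\ell(x_0)\le e^{KM}\delta$. Letting $\delta\downarrow\tilde\ell(x_0)$ proves (i).

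### 5.2. Monotone test functions

For every real $x_0$, as distinct points $x,x'$ tend to $x_0$,
$$|x-x'|\,e^{\pi^2k(x,x')}\to2\ell(x_0).$$
For $x_0\in\mathcal S$ this follows from analyticity. Otherwise, (2.3) bounds the left side by $2|\omega(x)-\overline{\omega(x')}|$, which tends to zero.

So if $\ell(x_0)>\tilde\ell(x_0)$, then $k>\tilde k$ near $(x_0,x_0)$. Any nonzero $f'\ge0$ supported near $x_0$ then has $V(f)>\tilde V(f)$. This proves necessity in (ii).

Now suppose that $\ell\le\tilde\ell$ on $\mathbb R$. For $\epsilon>0$, let
$$\varphi(z)=\log\ell(z)-\log\tilde\ell(z+i\epsilon),\qquad z\in\mathbb C^+.$$
By Lemma 2.1, $\tilde\ell(x+i\epsilon)$ is positive and at least $\tilde\ell(x)$. Hence $\limsup\varphi\le0$ at every real point. The last statement of that lemma gives the same at infinity. At a positive interior maximum, (2.4) would give
$$(\partial_x^2+\partial_\eta^2)\varphi=\tilde\ell(z+i\epsilon)^{-2}-\ell(z)^{-2}>0,$$
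which is impossible. Letting $\epsilon\to0$, we obtain
$$\ell\le\tilde\ell\quad\text{on }\mathbb C^+\cup\mathbb R.\tag{5.1}$$

Take $x,x'\in\mathcal S\subset\tilde{\mathcal S}$. By convexity, the geodesic from $\omega(x)$ to $\omega(x')$ stays in $D\cup\Gamma$. Its image under $R$ is a path in $\mathbb C^+\cup\mathcal S$ from $x$ to $x'$. Integrating along this path,
$$d(\omega(x),\omega(x'))=\int\frac{|dz|}{\ell}\ge\int\frac{|dz|}{\tilde\ell}\ge d(\tilde\omega(x),\tilde\omega(x')).$$
By (3.4), $k\le\tilde k$. For monotone $f$ we have $f'(x)f'(x')\ge0$, so (3.3) proves (ii).

### 5.3. Equal covariances

If $V=\tilde V$, then $\ell=\tilde\ell$ by (ii). If $\ell=\tilde\ell$, the preceding argument gives $k=\tilde k$, and so $V=\tilde V$.

In this situation (5.1) gives $\ell=\tilde\ell$ on $\mathbb C^+$. Thus $\tilde\omega\circ R$ is a holomorphic local isometry of the hyperbolic metric on the connected set $D$. It is therefore the restriction of a real Möbius map. Both $\omega$ and $\tilde\omega$ are $z+O(1)$ at infinity, so $\tilde\omega=\omega+c$ for some real $c$. Conversely, this relation implies $\ell=\tilde\ell$.

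The relation $\tilde\omega=\omega+c$ is equivalent to $\tilde R(w+c)=R(w)$. By uniqueness of Stieltjes transforms, this says that $\tilde\nu$ is the translate of $\nu$ by $c$ and that $c_1-\tilde c_1=c$. Both measures are carried by $(0,\infty)$, and $c_1=\int t^{-1}d\nu$. The second condition is therefore
$$c=\int\left(\frac1t-\frac1{t+c}\right)d\nu(t)=c\,y\int_{(0,\infty)}\frac t{t+c}\,dH(t),$$
which is (1.6). ∎

### 5.4. Proof of Corollary 1.4

First let $\nu$ be a point mass of size $r^2$. Then $\Gamma$ is a semicircle of radius $r$, which is a geodesic, so $\partial_\eta\ell=0$ on $\mathcal S$. Here $\mathcal S=(\lambda_-,\lambda_+)$ has length $4r$, and $v^2=(x-\lambda_-)(\lambda_+-x)/4$. By (2.5), $\ell=2v^2/r$, which is the stated parabola.

For a general population, let $\ell_0$ be the function on $\mathbb C^+\cup\mathbb R$ associated with a point mass whose interval is $(\lambda_--\epsilon,\lambda_++\epsilon)$. Put $\varphi=\log(\ell/\ell_0)$.

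At points of $[\lambda_-,\lambda_+]\setminus\mathcal S$, we have $\varphi\to-\infty$. At real points outside $[\lambda_-,\lambda_+]$, the map $\omega$ extends by reflection with $\omega'>0$, so $\ell/\eta\to1$. Since $\ell_0\ge\eta$, we get $\limsup\varphi\le0$ there, and likewise at infinity.

A positive supremum of $\varphi$ would thus be attained in $\mathbb C^+\cup\mathcal S$. Near that point $\varphi$ is strictly subharmonic by (2.4), so the point lies in $\mathcal S$. Hopf's lemma then gives $\partial_\eta\varphi<0$ there. But $\partial_\eta\varphi=\partial_\eta\ell/\ell\ge0$ on $\mathcal S$, a contradiction. Hence $\ell\le\ell_0$. Let $\epsilon\to0$ and apply Theorem 1.3(ii). ∎

*Remark 5.1.* Monotonicity cannot be dropped. Take $y=5/9$ and $H=0.9\delta_1+0.1\delta_3$. Then $\nu=(\delta_1+\delta_3)/2$ and $R(2+w)=8/3+w^3/(w^2-1)$, so the outer edges are $8/3\pm3\sqrt3/2$. For $f(x)=(x-8/3)^2$, the only nonzero terms in (3.1) are $\phi_1(t)=2(t-2)$ and $\phi_2=2$. They give $V(f)=12$. The white population with the same edges gives $729/64<12$.

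## 6. Useful lemmas

**Lemma 6.1** (Biane, 1997)**.** *Let $\nu$ be a nonzero finite positive measure with compact support. The function $v_0(u)=\inf\{v\ge0:q(u+iv)\le1\}$ is continuous, and $D=\{u+iv:v>v_0(u)\}$. The map $R$ is conformal from $D$ onto $\mathbb C^+$ and extends to a homeomorphism from $\overline D$ onto $\mathbb C^+\cup\mathbb R$.*

This is Biane's description of the free convolution of $\nu/\nu(\mathbb R)$ with a semicircle law of variance $\nu(\mathbb R)$, translated by $c_1$.

**Lemma 6.2** (classical; see Fukushima, Oshima and Takeda, 2011, Section 2.2)**.** *Let $G(w,w')=(2\pi)^{-1}\log|(w-\bar w')/(w-w')|$. If a finite signed measure $\mu$ on $\mathbb C^+$ satisfies $\iint G\,d|\mu|\,d|\mu|<\infty$, then*
$$\iint G\,d\mu\,d\mu=\sup_{h\neq0}\frac{(\int h\,d\mu)^2}{\mathcal D_{\mathbb C^+}(h)}.$$
*The supremum may be taken over either smooth or Lipschitz functions with compact support in $\mathbb C^+$.*

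**Lemma 6.3.** *For $g\in C_c^\infty(\mathbb R)$, the infimum of $\mathcal D_\Sigma(h)$ over smooth $h$ with compact support in $\Sigma$ and $h(\cdot,1)=g$ equals $\int\xi\coth\xi\,|\hat g|^2d\xi$.*

*Proof.* For each $\xi$, minimize $\int_0^1(|\partial_\rho\hat h|^2+\xi^2|\hat h|^2)d\rho$ with boundary values $0$ and $\hat g(\xi)$. The minimum is $\xi\coth\xi\,|\hat g|^2$, attained at $\hat h=\hat g\sinh(\xi\rho)/\sinh\xi$. This minimizer is smooth, decays rapidly in $\tau$, and vanishes at $\rho=0$. Cutting it off for large $|\tau|$ and small $\rho$ changes its energy arbitrarily little. ∎

**Lemma 6.4.** *For measurable $F$ and integers $j\ge1$, $\mathcal J_{j\delta}(F)\le j\mathcal J_\delta(F)$. Moreover,*
$$\mathcal J_1(F)\asymp\int\frac{\tanh\xi}\xi|\widehat{F'}|^2d\xi\quad\text{if }F'\in L^2,$$
$$\|F\|_2^2+\mathcal J_1(F)\asymp\int\xi\coth\xi\,|\hat F|^2d\xi\quad\text{if }F\in L^2.$$

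*Proof.* Write $\mathcal J_\delta(F)=\int_{|r|<\delta}r^{-2}\|F(\cdot+r)-F\|_2^2\,dr$. The first claim follows from $\|F(\cdot+jr)-F\|_2\le j\|F(\cdot+r)-F\|_2$. The others follow from Plancherel's identity and
$$\int_{-1}^1r^{-2}\sin^2(\xi r/2)\,dr\asymp\min(\xi^2,|\xi|).\qquad∎$$

## Appendix A. Proof of (3.3)

Take rectangular contours whose vertical sides are far from the spectrum, and let their heights tend to zero. The function $\operatorname{Log}(1-a)$ is analytic throughout this deformation, since $|a|<1$. If one variable lies on a vertical side, $|a|$ is bounded away from one, so these sides contribute nothing in the limit.

On the horizontal sides, (2.2) gives
$$|\operatorname{Log}(1-a)|\le K_{y,H}+\big|\log|x_1-x_2|\big|,$$
so dominated convergence applies. The signed sum of the four boundary values is
$$2\log|\omega(x_1)-\overline{\omega(x_2)}|-2\log|\omega(x_1)-\omega(x_2)|.$$
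Multiplying by $1/(2\pi^2)$ gives (3.3). ∎

## Appendix B. Proof of (1.5)

Constants here depend on the population. The hypothesis says that $q(t_0)<1$, so $v_0(t_0)=0$. Put $x_0=R(t_0)$. For $u\ne t_0$ near $t_0$, write $\delta=|u-t_0|$, $v=v_0(u)$ and $w=u+iv$. Since $q(u)=\infty$, we have $v>0$ and $q(w)=1$.

On $|t-u|\ge\delta/2$ we have $|t-t_0|\le3|t-u|$. By dominated convergence, this part of $q(w)$ tends to $q(t_0)$ as $\delta\to0$. The remaining part tends to $1-q(t_0)>0$, and it is comparable to
$$\delta^\theta v^{-1}\arctan(\delta/2v).$$
As $\theta>1$, this forces $v<\delta$, and then $v\asymp\delta^\theta$.

By (2.5),
$$2\ge|R'(w)|\ge\Re R'(w)=2v^2\int\frac{\nu(dt)}{|w-t|^4}\ge\frac{\nu([u-v,u+v])}{2v^2}\asymp1.$$
Hence $du/dx=\Re(1/R')\asymp1$, and $\ell=v|R'|\asymp|x-x_0|^\theta$.

For $f=|x-x_0|^{-\gamma}$, the inner integral in (1.3) is comparable to $|x-x_0|^{\theta-2\gamma-2}$ near $x_0$, and it is bounded elsewhere. It is integrable exactly when $2\gamma<\theta-1$. ∎
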